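\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\KP}{K^{\mathrm{P}}}
\newcommand{\FI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{Covert Queueing under Busy-Period Observations beyond Poisson Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bob runs a single server for Willie, whose jobs form a stable $M/G/1$ queue with finite service-time variance. For each of $n$ busy periods, Willie is told the number of jobs, the duration, or both. Bob wants to serve further jobs, with the same service law, without being noticed. The optimal square-root constants were known for Poisson insertion into an $M/M/1$ queue. We optimize over arbitrary causal insertion policies, counting the jobs that are served with probability tending to one. If Bob can react to the queue instantly, the optimum under a divergence budget $\delta$ is $n+\sqrt{2V\delta n}+o(\sqrt n)$. We determine $V$ for each statistic and every such service law. It has a closed form, except for durations with non-exponential service, where we give a variational formula. If each insertion must be decided a fixed positive time in advance, the optimum falls to order $\sqrt n$. Among all policies that do not see Willie's traffic, Poisson insertion attains the optimal constant in three cases: both quantities are reported; the count is reported and service is gamma or deterministic; the duration is reported and service is exponential. These results hold for both directions of the Kullback--Leibler divergence and for total variation. For the $M/M/1$ queue we also prove that the two known constants are strictly ordered, and we find their light- and heavy-traffic asymptotics.
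\end{abstract}

\section{Introduction}

Suppose that one party uses a resource in a way that a warden has not authorized, and that the warden audits the resource through noisy or partial records. One would like to know how much use can be hidden in the natural fluctuations of those records. For communication over a Gaussian channel, Bash \textit{et al.}~\cite{Bash} showed that the answer is of order $\sqrt n$ bits in $n$ channel uses. The constant in this \emph{square-root law} was found by Wang \textit{et al.}~\cite{Wang} and Bloch~\cite{Bloch}, and its dependence on the covertness criterion was studied by Tahmasbi and Bloch~\cite{TB}.

Here the resource is a server. Bob operates it on behalf of Willie, and he would like to run additional jobs on it. After $n$ busy periods, Willie audits the server using one of three statistics of each period:
\begin{enumerate}
\item the number of jobs served, $X$;
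\item the duration, $Y$;
\item the pair $(X,Y)$.
\end{enumerate}

Covert insertion has been analyzed under several observation models. Soltani \textit{et al.}~\cite{Soltani} proved a square-root law for Poisson packet streams. Jiang \textit{et al.}~\cite{JNT} treated a FIFO server at which Willie sees his own arrivals and departures, and studied insertion at the end of a busy period. Yardi and Bodas introduced the busy-period model~\cite{YB1} and a Markovian variant~\cite{YB2}. Santi \textit{et al.}~\cite{Santi} proved a square-root law, without the exact constant, for history-dependent control of a finite Markov decision process whose states the warden sees. The closest work is that of Sahithi \textit{et al.}~\cite{SYR}. For an $M/M/1$ queue into which Bob inserts an independent Poisson stream, they proved the square-root law for $X$ and for $Y$ and computed the constants $K_X$ and $K_Y$. Their converse ranges over one parameter, the rate of the stream. They left open the study of other insertion mechanisms and the behavior of the constants in light and heavy traffic.

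We allow every causal insertion policy and every service law of finite variance, the same for both parties. For such policies the expected number of inserted jobs is unbounded under the criterion of~\cite{SYR}, for a trivial reason (Remark~\ref{rem:mean}). We therefore count the jobs that Bob serves with probability tending to one. For the Poisson schemes of~\cite{SYR} the two counts agree asymptotically.

The answer depends on how quickly Bob can react. With instant reaction, Theorem~\ref{thm:causal} shows that the optimum is $n+\Lambda\sqrt{n\delta}+o(\sqrt n)$ and determines $\Lambda$ for all three statistics. The linear term has a simple source: a busy period opened by one of Bob's jobs looks like any other. The substance of the theorem is the exact second term. With any fixed positive reaction time, Theorem~\ref{thm:lead} restores the square-root law. It also shows that in the $M/M/1$ queue the constants $K_X$ and $K_Y$ of~\cite{SYR} are optimal among \emph{all} insertion processes that do not see Willie's traffic, including batched, bursty and non-stationary ones. For a finite positive reaction time, and for some combinations of statistic and service law, we obtain bounds on the constant but not its value.

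Both theorems rest on one reduction: whatever Bob does, he can only merge consecutive terms of an i.i.d.\ sequence of busy periods. A projection in $L^2$, in the spirit of least favorable directions in statistics~\cite[Ch.~25]{vdV}, then produces Willie's test and Bob's merging rule together. The rule is built from its occupation measure, a classical device in Skorokhod embedding~\cite{Rost,Pitman}. The optimality of Poisson insertion for $Y$ uses a convexity property of Bessel ratios due to Simpson and Spector~\cite{SS}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:disc} compares the statistics and returns to expected counts. Section~\ref{sec:concl} lists open problems. The auxiliary results are proved in the appendices.

\section{Preliminaries and Problem formulation}
\label{sec:model}

\subsection{Preliminaries}

\subsubsection{The $M/G/1$ Queue}
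Willie's jobs arrive as a Poisson process of rate $\lambda>0$. Their sizes are i.i.d.\ with law $G$ on $(0,\infty)$, mean $1/\mu$ and variance $c^2/\mu^2<\infty$. We assume $\rho\triangleq\lambda/\mu<1$. The server is work-conserving and initially empty. Following~\cite{SYR}, we call a busy period a \emph{session}. Its job count $X$ and duration $Y$ satisfy
\begin{align*}
\E X&=\frac1{1-\rho}, & \Var X&=\frac{\rho(1+\rho c^2)}{(1-\rho)^3},\\
\E Y&=\frac1{\mu(1-\rho)}, & \Var Y&=\frac{\rho+c^2}{\mu^2(1-\rho)^3}.
\end{align*}
The sum of $k$ independent copies of $(X,Y)$ has law~\cite{Takacs}
\begin{equation}
\frac kx\,e^{-\lambda y}\frac{(\lambda y)^{x-k}}{(x-k)!}\,G^{*x}(dy),\qquad x\ge k,
\label{eq:takacs}
\end{equation}
where $*$ denotes convolution.

Let $\Omega_t$ be the full duration of the session in progress at time $t$, with $\Omega_t=0$ if the server is idle. The cycle lengths have a density and mean $1/(\lambda(1-\rho))$. The limit theorem for regenerative processes~\cite[Ch.~VI]{Asmussen} therefore gives, for bounded Borel $h$ with $h(0)=0$,
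\begin{equation}
\lim_{t\to\infty}\E h(\Omega_t)=(1-\rho)\,\E[\lambda Y h(Y)].
\label{eq:renewal}
\end{equation}
Put $p(t)\triangleq\Pr(\Omega_t>0)$. Then $p(t)>0$ for $t>0$, and $p(t)\to p(\infty)\triangleq\rho$.

\subsubsection{Scores and Test Functions}
Let $U$ be $X$, $Y$ or $(X,Y)$, and let $P$ be its law on $\mathbb R_+^d$, $d\in\{1,2\}$. We write $|u|$ for the sum of the coordinates of $u$, $\|\cdot\|$ for the norm of $L^2(P)$, and $\Phi$ for the standard normal distribution function. Define
\[
\sigma\triangleq X-1-\lambda Y,\quad \sigma_U\triangleq\E[\sigma\mid U],\quad \FI_U\triangleq\E\sigma_U^2 .
\]
The variable $\sigma$ is a compensated Poisson process stopped at $Y$. By Wald's identities, $\E\sigma=0$ and $\E\sigma^2=\lambda\E Y=\rho/(1-\rho)$.

Let $\mathcal L$ be the set of Borel functions $\psi$ on $\mathbb R_+^d$ such that $|\psi(w+z)-\psi(w)|\le C(1+|z|)$ for some $C$ and all $w,z\in\mathbb R_+^d$. For $\psi\in\mathcal L$ put
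\[
\bar\psi\triangleq\psi-\E\psi(U),\qquad A\psi(w)\triangleq\E\psi(w+U)-\psi(w),
\]
and define
\begin{equation}
V_U\triangleq\inf\{\Var\psi(U):\psi\in\mathcal L,\ A\psi\ge1\}.
\label{eq:V}
\end{equation}
The function $\ell(u)\triangleq|u|/\E|U|$ has $A\ell=1$, so $V_U<\infty$.

By \eqref{eq:takacs}, $P^{*k}\ll P$ for every $k\ge1$. For the pair $(X,Y)$, the density of $P^{*2}$ with respect to $P$ is $2(x-1)/(\lambda y)$. If $U'$ is an independent copy of $U$, symmetry between the two summands gives $\E[\lambda Y\psi(U+U')]=\E[(X-1)\psi(U)]$. Hence
\begin{equation}
\E[\lambda Y A\psi(U)]=\E[\psi(U)\sigma_U],\qquad\psi\in\mathcal L.
\label{eq:identity}
\end{equation}
Taking $\psi=\ell$ shows that $\FI_U>0$. If $A\psi\ge1$, the Cauchy--Schwarz inequality gives $(\lambda\E Y)^2\le\Var\psi(U)\,\E\sigma^2$. Thus
\begin{equation}
V_U\ge\frac{\rho}{1-\rho}>0.
\label{eq:Vlow}
\end{equation}

\subsection{Problem formulation}

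Bob's jobs have i.i.d.\ sizes $S_1,S_2,\dots$ with law $G$, and he has private randomness $\Xi$. These and Willie's traffic are mutually independent. Let $\mathcal G^k_t$ be the $\sigma$-field generated by $\Xi$, by $S_1,\dots,S_{k-1}$, and by the arrival times and sizes of Willie's jobs in $[0,t]$. A \emph{policy with lead time} $\tau\in[0,\infty]$ is a sequence of insertion times $0\le t_1\le t_2\le\dots\le\infty$ such that
\[
\{t_k\le t\}\in\mathcal G^k_{(t-\tau)_+}\quad\text{for all }k\ge1,\ t\in[0,\infty).
\]
Thus Bob commits to each insertion $\tau$ time units ahead, without knowing the size of the job. The class of policies shrinks as $\tau$ grows. Policies with lead time $0$ are called \emph{causal}, and those with lead time $\infty$ are called \emph{blind}. Independent Poisson streams are blind.

A session is a maximal interval in which the server works without pause. In particular, a job inserted at the instant when the queue would empty prolongs the session. We consider policies whose first $n$ sessions end almost surely. Let $B_n$ be the number of Bob's jobs in these sessions.

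Willie observes the statistics $U_1,\dots,U_n$ of the sessions, which count all jobs served. Their law is $P^n$ under $H_0$ (no insertion), and we denote it by $Q_n$ under $H_1$ (Bob follows his policy). The least sum $\alpha_n+\beta_n$ of the false-alarm and missed-detection probabilities is $1-\TV(P^n,Q_n)$. A \emph{scheme} is a sequence of policies, one for each $n$.

\begin{definition}
Fix $\delta>0$ and one of the criteria
\begin{align}
\limsup_{n}\KL(P^n\|Q_n)&\le\delta,\tag{C1}\\
\limsup_{n}\KL(Q_n\|P^n)&\le\delta,\tag{C2}\\
\limsup_{n}\TV(P^n,Q_n)&\le2\Phi(\sqrt{\delta/2})-1.\tag{C3}
\end{align}
A scheme is \emph{covert} if it meets the criterion. It \emph{delivers} $b_n$ jobs if $\Pr(B_n\ge b_n)\to1$.
\end{definition}

Criterion (C1) is that of~\cite{SYR}. In (C3), every level in $(0,1)$ corresponds to exactly one $\delta$. We study two constants:
\begin{enumerate}
\item $\Lambda_U$, the supremum of all $K$ such that a covert causal scheme delivers $n+K\sqrt{n\delta}$ jobs;
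\item $K_U(\tau)$ for $0<\tau\le\infty$, the supremum of all $K$ such that a covert scheme with lead time $\tau$ delivers $K\sqrt{n\delta}$ jobs.
\end{enumerate}

\begin{remark}
\label{rem:mean}
Suppose that Bob inserts an arbitrarily large batch at time $0$ with probability $1/n$, and otherwise does nothing. Then $Q_n\ge(1-1/n)P^n$, so (C1) and (C3) hold while $\E B_n$ is as large as he likes. The same device appears in~\cite[Thm.~5]{Santi}. Under these two criteria, no converse for general policies can bound $\E B_n$. Under (C2) such a converse is possible; see Proposition~\ref{prop:mean}.
\end{remark}

\section{Main results}
\label{sec:main}

We treat causal policies in Section~\ref{sec:causal} and positive lead times in Section~\ref{sec:lead}. We begin with the reduction that both parts use.

The sessions do not depend on the order of service. We may therefore give Willie's jobs non-preemptive priority, also in ties, and serve Bob's jobs in order of insertion. A \emph{round} starts when the server takes up one of Bob's jobs or the first job of a session; this job \emph{leads} the round. The round ends at the first service completion that leaves none of Willie's jobs present. Let $Z_j$ be the statistic of round $j$, so that each $U_i$ is a sum of consecutive $Z_j$.

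A round is \emph{merged} if it is not the first of its session. For a merged round $j$, let $w_j$ be the sum of the statistics of the earlier rounds of its session. Let $\mathcal M_n$ be the set of merged rounds in the first $n$ sessions, and $M_n$ its size. Each of Bob's jobs leads a round, and each merged round is led by one of Bob's jobs. Hence
\begin{equation}
B_n=M_n+\#\{i\le n:\text{Bob opens session }i\}.
\label{eq:count}
\end{equation}

\begin{proposition}
\label{prop:rounds}
For every causal policy there is a filtration $(\mathcal H_j)_{j\ge0}$ such that $\Xi$ is $\mathcal H_0$-measurable and, for every $j\ge1$,
\begin{enumerate}
\item $Z_j$ is $\mathcal H_j$-measurable, is independent of $\mathcal H_{j-1}$, and has law $P$;
\item the event that round $j$ is merged belongs to $\mathcal H_{j-1}$.
\end{enumerate}
\end{proposition}

A merge at running total $w$ therefore raises $\sum_i\bar\psi(U_i)$ by $A\psi(w)$ on average. The next lemma controls the fluctuations, however many merges there are.

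\begin{lemma}
\label{lem:drift}
Fix $\psi\in\mathcal L$ and $\eta>0$. With probability $1-O(n^{-1/2})$, uniformly over causal policies,
\[
\sum_{i=1}^n\bar\psi(U_i)\ge\sum_{j=1}^n\bar\psi(Z_j)+\sum_{j\in\mathcal M_n}\!\bigl(A\psi(w_j)-\eta\bigr)-\eta\sqrt n .
\]
\end{lemma}

Both results are proved in Appendix~\ref{app:rounds}.

We also need some facts on testing. A family of probability densities $L_\theta$ with respect to $P$ is called \emph{regular with score} $s\in L^2(P)$ if, as $\theta\downarrow0$, we have $(L_\theta-1)/\theta\to s$ in probability and $\theta^{-2}\E[(L_\theta-1)\log L_\theta]\to\|s\|^2$.

\begin{lemma}
\label{lem:test}
(a) Let $T_n$ be a function of $U_1,\dots,U_n$ that is asymptotically standard normal under $H_0$. Suppose that $a>0$ and that $\limsup_nQ_n(T_n\le t)\le\Phi(t-a)$ for all $t$. Then
\[
\liminf_n\TV(P^n,Q_n)\ge2\Phi(a/2)-1,
\]
and each of (C1)--(C3) implies $a\le\sqrt{2\delta}$.

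(b) Let $L_\theta$ be regular with score $s\ne0$. If $Q_n=(L_\theta P)^n$ with $\theta=\sqrt{2\delta/n}/\|s\|$, then (C1)--(C3) all hold.

(c) If a family of laws of $(X,Y)$ is regular with score $s$, then the induced family of laws of $U$ is regular with score $\E[s\mid U]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\subsection{Results for Causal Policies}
\label{sec:causal}

The first lemma below gives a dual solution to \eqref{eq:V}. The measure $\nu$ says at which running totals Bob should merge, and $s$ is the resulting perturbation of $P$. The second lemma turns $\nu$ into a stopping rule.

\begin{lemma}
\label{lem:dual}
There exist $s\in L^2(P)$ with $\E s(U)=0$ and a finite positive measure $\nu\ll P$ such that
\[
\nu*P-\nu=sP,\qquad \nu(\mathbb R_+^d)=\|s\|^2\ge V_U .
\]
If $U=X$, or if $U=Y$ and $G$ is exponential, one can take $s=\ell-1$.
\end{lemma}

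\begin{lemma}
\label{lem:fill}
Let $s$ be as in Lemma~\ref{lem:dual}. For each $\theta>0$ there is a randomized rule that adds up i.i.d.\ samples from $P$, deciding after each one whether to continue, with the following properties. The rule stops almost surely. The laws of the final sum form a regular family with score $s$. A second sample is taken with probability at least $(1-o(1))\theta\|s\|^2$ as $\theta\downarrow0$.
\end{lemma}

The two lemmas are proved in Appendix~\ref{app:dual}.

\begin{theorem}
\label{thm:causal}
Consider an $M/G/1$ queue with $\rho<1$ and $c^2<\infty$, and let $U$ be $X$, $Y$ or $(X,Y)$. Under each of (C1)--(C3),
\begin{equation}
\Lambda_U=\sqrt{2V_U},
\label{eq:Lambda}
\end{equation}
with $V_U$ defined in \eqref{eq:V}. For every such $G$,
\[
V_X=\frac{\rho(1+\rho c^2)}{1-\rho},\qquad V_{(X,Y)}=\frac{\rho}{1-\rho}.
\]
For exponential $G$, $V_Y=(1+\rho)/(1-\rho)$. If a causal scheme delivers $n+\omega(\sqrt n)$ jobs, then Willie has a test with $\alpha_n+\beta_n\to0$.
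\end{theorem}

\begin{proof}
\emph{Achievability:}
Take $s$ from Lemma~\ref{lem:dual}. It is nonzero by \eqref{eq:Vlow}. Put $\theta=\sqrt{2\delta/n}/\|s\|$. Bob inserts a job whenever the server has been idle for $n^{-2}$ time units. In each session he also applies the rule of Lemma~\ref{lem:fill} to the successive rounds, with fresh randomness. Whenever the rule says to continue, he inserts a job at the end of the current round.

By Proposition~\ref{prop:rounds}, the sessions are independent runs of the rule. The scheme is therefore covert by Lemma~\ref{lem:test}(b). Willie opens a given session with probability at most $\lambda n^{-2}$, so Bob opens all $n$ sessions with probability at least $1-\lambda/n$. The number of sessions that contain a merged round is binomial, with mean at least
\[
(1-o(1))\,n\theta\|s\|^2=(1-o(1))\sqrt2\,\|s\|\sqrt{n\delta}.
\]
By \eqref{eq:count} and Chebyshev's inequality,
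\begin{equation}
\Lambda_U\ge\sqrt2\,\|s\|\ge\sqrt{2V_U}.
\label{eq:ach}
\end{equation}

\emph{Converse:}
Suppose that a causal scheme delivers $n+K\sqrt{n\delta}$ jobs, with $K>0$. By \eqref{eq:count}, $\Pr(M_n\ge K\sqrt{n\delta})\to1$. Take $\psi\in\mathcal L$ with $A\psi\ge1$, and set
\begin{equation}
T_n=\frac{\sum_{i=1}^n\bar\psi(U_i)}{\sqrt{n\Var\psi(U)}}.
\label{eq:T}
\end{equation}
Apply Lemma~\ref{lem:drift} and the central limit theorem for $\sum_{j\le n}\bar\psi(Z_j)$, and then let $\eta\downarrow0$. This verifies the hypothesis of Lemma~\ref{lem:test}(a) with $a=K\sqrt{\delta/\Var\psi(U)}$. If the scheme is covert, it follows that $K\le\sqrt{2\Var\psi(U)}$. Taking the infimum over $\psi$ proves \eqref{eq:Lambda}. If $K$ can be taken arbitrarily large, the same lemma gives $\TV(P^n,Q_n)\to1$.

\emph{Evaluation:}
Equality now holds throughout \eqref{eq:ach}, so $V_U=\|s\|^2$. When $s=\ell-1$, this equals $\Var U/(\E U)^2$, which gives $V_X$ and, for exponential $G$, $V_Y$. For the pair, $\psi(x,y)=x-\lambda y$ has $A\psi=1$ and variance $\E\sigma^2$, so \eqref{eq:Vlow} is attained.
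\end{proof}

\begin{remark}
If Bob is not allowed to open sessions, then $B_n=M_n$. The same proof shows that the optimum is then $\sqrt{2V_U\delta n}+o(\sqrt n)$.
\end{remark}

\subsection{Results for Positive Lead Time}
\label{sec:lead}

A job scheduled in advance may find the server busy, and it then causes a merge. Let $y_k$ be the age of the current session when Bob's $k$-th job enters service in the priority order. Thus $y_k=0$ if the job opens a session. Otherwise $y_k$ is the total duration of the earlier rounds of its session. The next lemma shows that no arrangement of Bob's jobs makes these ages smaller, on average, than $\Omega_\tau$.

\begin{lemma}
\label{lem:lead}
Let $0<\tau<\infty$ and $\eta>0$. Let $h$ be bounded and nondecreasing on $[0,\infty)$ with $h(0)=0$, and put $\kappa=\E h(\Omega_\tau)$. Uniformly in $n$ and in policies with lead time $\tau$,
\begin{equation}
\Pr\Bigl(B_n\ge N,\ \sum_{k\le N}h(y_k)<(\kappa-\eta)N\Bigr)\to0
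\label{eq:leadprob}
\end{equation}
as $N\to\infty$. Moreover, if $\E B_n<\infty$, then
\begin{equation}
\E\sum_{k\le B_n}h(y_k)\ge(\kappa-\eta)\E B_n-C,
\label{eq:leadmean}
\end{equation}
where $C$ depends neither on $n$ nor on the policy.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lead}.
\end{proof}

\begin{lemma}
\label{lem:convex}
Let $G$ be exponential and put $u=y\sqrt{\lambda\mu}$. There is a smooth, strictly convex function $m$ on $[0,\infty)$, not depending on $\lambda$ or $\mu$, such that
\begin{align*}
\E[X-1\mid Y=y]&=m(u),\\
\Var(X\mid Y=y)&=um'(u)/2 .
\end{align*}
It satisfies $0\le m'\le1$, $0\le m(u)\le u^2/2$, and $m(u)\sim u^2/2$ as $u\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\begin{theorem}
\label{thm:lead}
Consider an $M/G/1$ queue with $\rho<1$ and $c^2<\infty$, let $U$ be $X$, $Y$ or $(X,Y)$, and put
\[
\KP_U\triangleq\frac{\sqrt2}{(1-\rho)\sqrt{\FI_U}} .
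\]
Under each of (C1)--(C3), for every $0<\tau\le\infty$,
\begin{equation}
\KP_U\le K_U(\tau)\le\frac{\sqrt{2V_U}}{p(\tau)}.
\label{eq:bounds}
\end{equation}
Poisson insertion achieves the lower bound. If a scheme with lead time $\tau>0$ delivers $\omega(\sqrt n)$ jobs, then Willie has a test with $\alpha_n+\beta_n\to0$. Moreover,
\begin{equation}
K_U(\infty)=\lim_{\tau\to\infty}K_U(\tau)=\KP_U
\label{eq:blind}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $U=(X,Y)$, where $\KP_U=\sqrt{2/(\rho(1-\rho))}$;
\item $U=X$ and $G$ is gamma or deterministic, where $\KP_X=\sqrt{2(1+\rho c^2)/(\rho(1-\rho))}$;
\item $U=Y$ and $G$ is exponential.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Achievability:}
Let Bob insert a Poisson stream of rate $\lambda\theta$, with $\theta$ small, and write $\E_\theta$ for the resulting expectation. By \eqref{eq:takacs}, the density of the law of $(X,Y)$ relative to $H_0$ is $L_\theta=(1+\theta)^{X-1}e^{-\theta\lambda Y}$. Hence $(L_\theta-1)/\theta\to\sigma$. Since $\E_\theta[X-1]=\lambda(1+\theta)\E_\theta Y$,
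\begin{align*}
&\E[(L_\theta-1)\log L_\theta]\\
&\quad=\lambda\E_\theta Y\,[(1+\theta)\log(1+\theta)-\theta]\\
&\qquad+\lambda\E Y\,[\theta-\log(1+\theta)]\\
&\quad=\theta^2\E\sigma^2+o(\theta^2).
\end{align*}
The family is thus regular with score $\sigma$. By parts (b) and (c) of Lemma~\ref{lem:test}, the choice $\theta=\sqrt{2\delta/(n\FI_U)}$ is covert.

By Chebyshev's inequality, the number of jobs in the $n$ sessions, divided by $n$, tends to $1/(1-\rho)$ in probability. Given the combined arrival process, each job is Bob's independently with probability $\theta/(1+\theta)$. Hence $B_n/\sqrt{n\delta}\to\KP_U$ in probability.

\emph{Converse:}
Let $0<\tau<\infty$, and suppose that a scheme with lead time $\tau$ delivers $K\sqrt{n\delta}$ jobs, with $K>0$. Let $h$ and $\kappa>0$ be as in Lemma~\ref{lem:lead}. Let $\psi\in\mathcal L$ have positive variance, and suppose that
\begin{equation}
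A\psi(w_j)\ge h(y_k)
\label{eq:dominate}
\end{equation}
whenever Bob's $k$-th job leads a merged round $j$.

For small $\gamma>0$ put $\psi_\gamma=\psi+\gamma\ell$, so that $A\psi_\gamma=A\psi+\gamma$. Since $h(0)=0$, for $\eta\le\gamma$ we have
\[
\sum_{j\in\mathcal M_n}\bigl(A\psi_\gamma(w_j)-\eta\bigr)\ge\sum_{k\le B_n}h(y_k).
\]
Since $h\ge0$, we may apply \eqref{eq:leadprob} with $N=\lfloor K\sqrt{n\delta}\rfloor$. The right side is then at least $(\kappa-\eta)N$ with probability tending to one. Form $T_n$ from $\psi_\gamma$ as in \eqref{eq:T}, apply Lemma~\ref{lem:drift}, and let $\eta\downarrow0$. The hypothesis of Lemma~\ref{lem:test}(a) holds with $a=\kappa K\sqrt{\delta/\Var\psi_\gamma(U)}$. Letting $\gamma\downarrow0$ gives
\begin{equation}
K_U(\tau)\le\frac{\sqrt{2\Var\psi(U)}}{\E h(\Omega_\tau)}.
\label{eq:master}
\end{equation}

Every $\psi$ with $A\psi\ge1$ satisfies \eqref{eq:dominate} with $h=\mathbf 1_{(0,\infty)}$ and $\kappa=p(\tau)$. This proves the upper bound in \eqref{eq:bounds} for finite $\tau$. Letting $K\to\infty$ in Lemma~\ref{lem:test}(a) proves the claim on $\omega(\sqrt n)$ jobs. The case $\tau=\infty$ follows because a blind policy has every finite lead time and $p(\tau)\to\rho$.

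\emph{Cases 1 and 2:}
It suffices to check that $\KP_U=\sqrt{2V_U}/\rho$. For the pair this follows from $\FI_U=V_U=\rho/(1-\rho)$. For gamma service, \eqref{eq:takacs} shows that $Y$ given $X=x$ is gamma with shape $x(1+c^{-2})-1$ and rate $\lambda+\mu c^{-2}$. Therefore
\[
\sigma_X=\frac{(1-\rho)X-1}{1+\rho c^2},\qquad \FI_X=\frac{V_X}{(1+\rho c^2)^2}.
\]
These formulas also hold for deterministic service, where $c=0$ and $Y=X/\mu$. They give the required equality.

\emph{Case 3:}
Here Willie uses the score itself, $\psi(y)=m(y\sqrt{\lambda\mu})-\lambda y$, so that $\psi(Y)=\sigma_Y$. By Lemma~\ref{lem:convex}, $\psi$ is convex and Lipschitz. Thus $h\triangleq A\psi$ is nondecreasing and bounded. Also $h(0)=\E\sigma_Y-\psi(0)=0$. Condition \eqref{eq:dominate} holds with equality, since $w_j=y_k$. By \eqref{eq:renewal} and \eqref{eq:identity},
\[
\E h(\Omega_\tau)\to(1-\rho)\,\E[\lambda YA\psi(Y)]=(1-\rho)\FI_Y .
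\]
Since $\Var\psi(Y)=\FI_Y$, the right side of \eqref{eq:master} tends to $\KP_Y$ as $\tau\to\infty$.
\end{proof}

\section{Discussion}
\label{sec:disc}

A Poisson stream of small rate $\lambda_b$ causes a divergence of $(1+o(1))\FI_U\lambda_b^2/(2\lambda^2)$ per session. For exponential service, $\KP_X$ and $\KP_Y$ are therefore the constants $K_X$ and $K_Y$ of~\cite[Thms.~1 and~2]{SYR}. Theorem~\ref{thm:lead} extends both converses from Poisson streams to all blind policies. Theorem~\ref{thm:causal} shows that an instantly reacting Bob obtains $n$ jobs more, with second-order constants $\Lambda_X=\rho\KP_X$ and $\Lambda_Y=\sqrt\rho\,\KP_X$.

In~\cite[Sec.~IV]{SYR}, the inequality $K_X\le K_Y$ is derived by data processing, taking the law of $Y$ given $X=x$ to be $\operatorname{Erlang}(x,\mu)$. By \eqref{eq:takacs}, that law is in fact $\operatorname{Erlang}(2x-1,\lambda+\mu)$. It depends on the arrival rate, so the argument does not apply. The conclusion is nevertheless true, in a sharper form.

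\begin{proposition}
\label{prop:order}
For exponential service and $0<\rho<1$,
\[
\KP_X<\frac{2}{\sqrt{\rho(1-\rho)}}<\KP_Y\le\frac{\KP_X}{\sqrt\rho}.
\]
As $\rho\to1$, both constants are asymptotic to $2/\sqrt{1-\rho}$. As $\rho\to0$, $\KP_X\sim\sqrt{2/\rho}$ and $\KP_Y\sim1/\rho$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

For other service laws, the duration can be the better statistic for Willie. Suppose that $G$ has exactly two atoms, at $1$ and $\sqrt2$. Then $Y$ determines $X$, and Theorem~\ref{thm:causal} gives $\Lambda_Y=\Lambda_{(X,Y)}<\Lambda_X$.

Finally, our constants also govern expected counts when the criterion rules out the device of Remark~\ref{rem:mean}.

\begin{proposition}
\label{prop:mean}
Assume criterion (C2), and that $\int e^{ty}G(dy)<\infty$ for some $t>0$. Then \eqref{eq:Lambda}, \eqref{eq:bounds} and the three cases of \eqref{eq:blind} remain true if ``delivers $b_n$ jobs'' is replaced by ``$\E B_n\ge b_n$ for all large $n$.''
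\end{proposition}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

\section{Conclusion and future work}
\label{sec:concl}

For a stable $M/G/1$ queue with finite service variance, we determined up to $o(\sqrt n)$ how many jobs a causal policy can covertly deliver in $n$ sessions. The answer is one job per session plus a square-root term. Any fixed positive lead time removes the linear term. For blind policies, Poisson insertion attains the optimal constant in the three cases of Theorem~\ref{thm:lead}, which cover all three statistics in the $M/M/1$ queue.

The value of $K_U(\tau)$ for finite $\tau$ remains open, as do $K_X(\infty)$ and $K_Y(\infty)$ for general service laws. It would also be natural to let Willie see the idle periods, since the scheme of Theorem~\ref{thm:causal} nearly eliminates them. Multi-server queues need a different reduction, because their sessions depend on the order of service.

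\appendices

\section{Proofs of Proposition~\ref{prop:rounds} and Lemma~\ref{lem:drift}}
\label{app:rounds}

\subsection{Proof of Proposition~\ref{prop:rounds}}

Let $e_j$ be the end of round $j$, and let $k_j$ be the number of Bob's jobs in the first $j$ rounds, with $e_0=k_0=0$. Until Bob's job $k+1$ enters service, the activity of the server depends on his later jobs only through whether $t_{k+1}$ has passed. Moreover, $t_1,\dots,t_{k+1}$ are stopping times of $\mathcal G^{k+1}$. Consequently $e_j$, set to $\infty$ outside $\{k_j=k\}$, is a stopping time of $\mathcal G^{k+1}$. On $\{k_j=k\}$, the first $j$ rounds are $\mathcal G^{k+1}_{e_j}$-measurable.

Let $\mathcal H_j$ be the $\sigma$-field that contains each event $\{k_j=k\}$ and agrees there with $\mathcal G^{k+1}_{e_j}$. These $\sigma$-fields increase with $j$, because $e_j$ and $k_j$ do.

Now work on $\{k_j=k\}$. Round $j+1$ is merged exactly when $t_{k+1}\le e_j$, which proves the second claim. Let $t^*$ be Willie's first arrival after $e_j$. There are two cases.

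If $t_{k+1}<t^*$, the round starts at the stopping time $\max(e_j,t_{k+1})$. Its leading job has size $S_{k+1}$, which is independent of $\mathcal G^{k+1}_\infty$.

If $t_{k+1}\ge t^*$, the round starts at $t^*$. Its leading job is Willie's, and the size of that job is independent of $\mathcal G^{k+1}_{t^*-}$. This $\sigma$-field contains $\mathcal G^{k+1}_{e_j}$ and the event $\{t_{k+1}\ge t^*\}$.

In both cases no other job of Willie's is present at the start. By the strong Markov property, his later traffic is an independent copy of the original marked Poisson process. Given $\mathcal H_j$, the round is therefore an ordinary $M/G/1$ busy period. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:drift}}

For a merged round $j$ put
\[
\xi_j=\psi(w_j+Z_j)-\psi(w_j)-A\psi(w_j)-\bar\psi(Z_j).
\]
The first $n$ sessions consist of $n+M_n$ rounds. Telescoping within each session gives
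\begin{equation}
\sum_{i=1}^n\bar\psi(U_i)=\sum_{j=1}^{n+M_n}\bar\psi(Z_j)+\sum_{j\in\mathcal M_n}\bigl(A\psi(w_j)+\xi_j\bigr).
\label{eq:decomp}
\end{equation}
By Proposition~\ref{prop:rounds}, $\xi_j$ has mean zero given $\mathcal H_{j-1}$. Its conditional variance is bounded by a constant, since $\psi\in\mathcal L$ and $\E|U|^2<\infty$.

List the merged rounds as $j_1<j_2<\cdots$, and set $\xi_{j_r}=0$ if there are fewer than $r$ of them. Since $\{j_r=j\}\in\mathcal H_{j-1}$, both
\[
D_r=\sum_{i=1}^r\xi_{j_i}\quad\text{and}\quad D'_r=\sum_{j=n+1}^{n+r}\bar\psi(Z_j)
\]
are martingales. Their increments have variance at most a constant $C$ that does not depend on the policy. For such a martingale and a nondecreasing sequence $a_r>0$, the H\'ajek--R\'enyi--Chow inequality~\cite{Chow} states that
\[
\Pr(|D_r|\ge a_r\text{ for some }r\ge1)\le C\sum_{r\ge1}a_r^{-2}.
\]
With $a_r=\eta(r+\sqrt n)/2$, the bound is at most $4C/(\eta^2\sqrt n)$. Outside the two exceptional events, $D_{M_n}+D'_{M_n}\ge-\eta(M_n+\sqrt n)$. Substituting this in \eqref{eq:decomp} proves the lemma. \hfill$\blacksquare$

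\section{Proof of Lemma~\ref{lem:test}}
\label{app:test}

(a) The event $\{T_n\le a/2\}$ gives the bound on total variation, and hence the claim for (C3). For the divergences we use the Donsker--Varadhan inequality~\cite{PW},
\begin{equation}
\KL(Q\|Q')\ge\E_QF-\log\E_{Q'}e^F,
\label{eq:DV}
\end{equation}
valid when $\E_{Q'}e^F<\infty$ and $F$ is nonnegative or $Q$-integrable.

Let $\chi(t)=a\max(-b,\min(t,b))$, and let $\mathsf N$ be standard normal. Since $\chi$ is bounded, continuous and nondecreasing, the hypothesis gives
\begin{align*}
\liminf_n\E_{Q_n}\chi(T_n)&\ge\E\chi(\mathsf N+a),\\
\limsup_n\E_{Q_n}e^{-\chi(T_n)}&\le\E e^{-\chi(\mathsf N+a)}.
\end{align*}
Taking $F=\pm\chi(T_n)$ in \eqref{eq:DV}, and noting that $\E\chi(\mathsf N)=0$, we obtain
\begin{align*}
\liminf_n\KL(Q_n\|P^n)&\ge\E\chi(\mathsf N+a)-\log\E e^{\chi(\mathsf N)},\\
\liminf_n\KL(P^n\|Q_n)&\ge-\log\E e^{-\chi(\mathsf N+a)}.
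\end{align*}
Both right sides tend to $a^2/2$ as $b\to\infty$.

(b) The function $\varphi(x)=(x-1)\log x$ is the sum of the nonnegative functions $x-1-\log x$ and $x\log x-x+1$. Their expectations at $x=L_\theta$ are the two divergences. By Fatou's lemma, each is at least $\theta^2\|s\|^2/2+o(\theta^2)$. Their sum is $\theta^2\|s\|^2+o(\theta^2)$, so both bounds are attained. This proves (C1) and (C2).

Next, $2(\sqrt{L_\theta}-1)/\theta\to s$ in probability. Since $4(\sqrt x-1)^2\le\varphi(x)$, the upper limit of the norms is at most $\|s\|$. The convergence therefore holds in $L^2$. By~\cite[Lemma~25.14]{vdV}, this differentiability in quadratic mean implies that, under $P^n$,
\[
\log\frac{dQ_n}{dP^n}=\theta\sum_{i=1}^ns(U_i)-\frac{n\theta^2\|s\|^2}{2}+o_P(1).
\]
The right side converges in law to $\sqrt{2\delta}\,\mathsf N-\delta$. Hence $\TV(P^n,Q_n)=\E(1-dQ_n/dP^n)_+$ tends to $2\Phi(\sqrt{\delta/2})-1$.

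(c) Multiplying the $L^2$ convergence in (b) by $(\sqrt{L_\theta}+1)/2$ shows that $(L_\theta-1)/\theta\to s$ in $L^1$. The induced densities $\tilde L_\theta=\E[L_\theta\mid U]$ thus satisfy $(\tilde L_\theta-1)/\theta\to\E[s\mid U]$ in $L^1$. By Scheff\'e's lemma, $\varphi(L_\theta)/\theta^2\to s^2$ in $L^1$. Since $\varphi$ is convex,
\[
0\le\varphi(\tilde L_\theta)/\theta^2\le\E[\varphi(L_\theta)/\theta^2\mid U],
\]
and the right side converges in $L^1$. The generalized dominated convergence theorem gives $\E\varphi(\tilde L_\theta)/\theta^2\to\|\E[s\mid U]\|^2$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:fill}}
\label{app:dual}

\subsection{Proof of Lemma~\ref{lem:dual}}

The renewal measure $\Gamma=\sum_{k\ge0}P^{*k}$ is finite on bounded sets. For a bounded Borel function $g\ge0$ of bounded support, put $\Gamma g(w)=\int g(w+z)\,\Gamma(dz)$. This function is bounded, and $A\Gamma g=-g$. Thus $\ell-\Gamma g$ is admissible in \eqref{eq:V}.

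Let $\mathcal C$ be the closure in $L^2(P)$ of the convex cone of all functions $\Gamma g-\E\Gamma g(U)$. Let $f^*$ be the projection of $\ell-1$ on $\mathcal C$, and put $s=\ell-1-f^*$. Then $\E s=0$. Also $\|s\|^2\ge V_U$, since $s$ is a limit of centered admissible functions. Projection on a closed convex cone gives $\E[sf]\le0$ for all $f\in\mathcal C$, and $\E[sf^*]=0$. Therefore
\begin{equation}
\E[s\,\Gamma g]\le0\ \text{ for all }g,\qquad\E[s\ell]=\|s\|^2 .
\label{eq:proj}
\end{equation}

Define $\nu=-(sP)*\Gamma$ on bounded sets. By \eqref{eq:proj}, $\int g\,d\nu=-\E[s\,\Gamma g]\ge0$, so $\nu$ extends to a positive measure. We have $\nu\ll P$ because $P^{*k}\ll P$ for $k\ge1$. Since $\Gamma-\Gamma*P$ is the unit mass at $0$, we have $\nu*P-\nu=sP$ on bounded sets. For $t>0$, using $\E s=0$,
\[
\int e^{-t\ell}\,d\nu=\frac{-\E[se^{-t\ell}]}{1-\E e^{-t\ell}}=\frac{\E[s(1-e^{-t\ell})]}{\E[1-e^{-t\ell}]}.
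\]
Let $t\downarrow0$, using monotone convergence on the left and dominated convergence on the right. This gives $\nu(\mathbb R^d_+)=\E[s\ell]=\|s\|^2$. In particular $\nu$ is finite, and the identity $\nu*P-\nu=sP$ holds on all Borel sets.

It remains to treat the two special cases. We have $f^*=0$ if $\E[(\ell-1)\Gamma g]\le0$ for all $g$. This condition says that
\[
\nu_0\triangleq\bigl((1-\ell)P\bigr)*\Gamma=\sum_{k\ge1}\Bigl(1-\frac{\ell}{k}\Bigr)P^{*k}
\]
is a positive measure; the second expression follows from the exchangeability of the $k$ summands.

In both cases, \eqref{eq:takacs} shows that $P^{*k}$ has mass function or density $(k/z)\Pr(R_z=k)$ at $z$, for an integer-valued variable $R_z$ with mean $\ell(z)$. For $U=X$, the variable $R_z$ is $z$ minus the number of Poisson arrivals during $z$ independent service times. For $U=Y$ with exponential service, it is the difference of independent Poisson variables with means $\mu z$ and $\lambda z$. The mass function or density of $\nu_0$ is thus
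\[
\frac1z\,\E\bigl[(R_z-\E R_z)\mathbf 1\{R_z\ge1\}\bigr].
\]
The expectation is the covariance of two nondecreasing functions of $R_z$, so it is nonnegative. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:fill}}

Write $\nu=vP$. Then $\nu*P=(v+s)P$, so we may take $v\ge0$ and $v+s\ge0$ everywhere. Consider first the rule that continues at running total $w$ with probability
\[
q_\theta(w)=\min\Bigl\{1,\ \frac{\theta v(w)}{1+\theta(v(w)+s(w))}\Bigr\}.
\]
Let $\pi_k$ be the law of the sum of $k$ samples, restricted to the event that the rule takes at least $k$ samples. Then $\pi_1=P$ and $\pi_{k+1}=(q_\theta\pi_k)*P$. We claim that for every $r$,
\begin{equation}
\sum_{k\le r}\pi_k\le P+\theta\,\nu*P=\bigl(1+\theta(v+s)\bigr)P.
\label{eq:occupation}
\end{equation}
This is clear for $r=1$. If it holds for $r$, then $q_\theta\sum_{k\le r}\pi_k\le\theta\nu$, and the recursion gives it for $r+1$.

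By \eqref{eq:occupation}, the expected number of samples is finite. The final sum has law $(1-q_\theta)\sum_k\pi_k$. Its density $f_\theta$ therefore satisfies
\[
0\le f_\theta\le(1+\theta s)_+,\qquad\E f_\theta=1=\E(1+\theta s).
\]
It follows that
\begin{align*}
\E|f_\theta-1-\theta s|&\le2\,\E(1+\theta s)_-\le2\theta^2\|s\|^2,\\
\E(f_\theta-1)^2&\le\E(1+\theta s)^2-1=\theta^2\|s\|^2 .
\end{align*}
The first line gives $(f_\theta-1)/\theta\to s$ in probability. The second upgrades this to convergence in $L^2$.

The density $f_\theta$ may vanish, so we modify the rule. Toss a fair coin once. On heads, use $q_{2\theta}$; on tails, stop after the first sample. The final sum now has density $L_\theta=(1+f_{2\theta})/2\ge1/2$, and $(L_\theta-1)/\theta\to s$ in $L^2$. Since $(x-1)\log x\le2(x-1)^2$ for $x\ge1/2$, generalized dominated convergence shows that the family is regular with score $s$.

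A second sample is taken with probability $\frac12\E q_{2\theta}(U)$. Since $q_{2\theta}/(2\theta)\to v$ pointwise, Fatou's lemma shows that this is at least $(1-o(1))\theta\,\E v(U)$. Finally, $\E v(U)=\|s\|^2$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:lead}}
\label{app:lead}

We may assume that $h^*\triangleq\sup h>0$. Since $\kappa\le p(\tau)h^*<h^*$, there is a $y^*$ with $h(y^*)\ge\kappa$.

Let $\mathcal F_t$ be generated by $\Xi$, by all of $S_1,S_2,\dots$, and by Willie's traffic in $[0,t]$. Let $r_k$ be the time at which Bob's $k$-th job enters service, and put $h_k=h(y_k)$. If $t_k=\infty$, put $r_k=\infty$ and $h_k=h^*$. The times $r_k$ and $t_k'\triangleq(t_k-\tau)_+$ are stopping times of $\mathcal F$, and $h_k$ is $\mathcal F_{r_k}$-measurable.

Fix an integer $J\ge1$. For $k>J$ define
\[
\Sigma_k=S_{k-J}+\dots+S_{k-1},\qquad\chi_k=\mathbf 1\{\Sigma_k<\tau+y^*\}.
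\]
The mean $\varepsilon_J\triangleq\E\chi_k$ does not depend on $k$, and it tends to $0$ as $J\to\infty$. We claim that
\begin{equation}
\E[h_k\mid\mathcal F_{r_{k-J}}]\ge\kappa(1-\chi_k).
\label{eq:cond}
\end{equation}
The event $F=\{t'_k>r_{k-J}\}$ belongs to $\mathcal F_{r_{k-J}}$. We treat its complement and $F$ in turn.

Outside $F$, suppose that $t_k<\infty$. Then $t_k\le r_{k-J}+\tau$, whereas $r_k\ge r_{k-J}+\Sigma_k$. The server is busy while job $k$ waits, so $y_k\ge r_k-t_k\ge\Sigma_k-\tau$. Thus $h_k\ge\kappa(1-\chi_k)$. This bound also holds if $t_k=\infty$. Since $\chi_k$ is $\mathcal F_0$-measurable, \eqref{eq:cond} holds outside $F$.

On $F$, suppose again that $t_k<\infty$, so that $t_k=t_k'+\tau$. Start an auxiliary queue empty at time $t_k'$, and feed it only Willie's later jobs. Its workload never exceeds the unfinished work of Willie's jobs in the real queue. Suppose that $t_k$ lies in a session $[a,b)$ of the auxiliary queue. Then one of Willie's jobs is present in the real queue throughout $[a,b)$. Hence the real session began no later than $a$, and $r_k\ge b$, so $y_k\ge b-a$.

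Thus $y_k$ dominates a variable that, given $\mathcal F_{t'_k}$, has the law of $\Omega_\tau$. It follows that $\E[h_k\mid\mathcal F_{t_k'}]\ge\kappa$ on $F$; this is trivial where $t_k=\infty$. Since $r_{k-J}<t_k'$ on $F$, the tower property completes the proof of \eqref{eq:cond}.

Put $\zeta_k=h_k-\E[h_k\mid\mathcal F_{r_{k-J}}]$. Then $|\zeta_k|\le h^*$, and $\E[\zeta_k\zeta_l]=0$ whenever $|k-l|\ge J$. Together with \eqref{eq:cond}, this gives
\[
\E\Bigl(\kappa-\frac1N\sum_{k\le N}h_k\Bigr)_+\le\frac{\kappa J}{N}+\kappa\varepsilon_J+h^*\sqrt{\frac{2J}{N}} .
\]
Let $N\to\infty$ and then $J\to\infty$. Markov's inequality proves \eqref{eq:leadprob}.

For \eqref{eq:leadmean}, note that the event $\{B_n\ge k-J\}$ belongs to $\mathcal F_{r_{k-J}}$. It is determined by $\Xi$, Willie's traffic and $S_1,\dots,S_{k-J-1}$, so it is independent of $\chi_k$. Multiply \eqref{eq:cond} by its indicator, take expectations, and sum over $k>J$. This gives
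\[
Jh^*+\E\sum_{k\le B_n}h_k\ge\E\sum_{k=J+1}^{B_n+J}h_k\ge\kappa(1-\varepsilon_J)\E B_n .
\]
It remains to choose $J$ with $\kappa\varepsilon_J\le\eta$. \hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:convex} and Proposition~\ref{prop:order}}
\label{app:convex}

\subsection{Proof of Lemma~\ref{lem:convex}}

By \eqref{eq:takacs}, $\Pr(X-1=k\mid Y=y)$ is proportional to $u^{2k}/(k!\,(k+1)!)$. Let $m(u)$ be the mean of this law. It is real analytic, with $m(u)=u^2/2+O(u^4)$. Differentiating the series shows that the variance is $um'/2$. Shifting the index shows that $\E[X(X-1)\mid Y=y]=u^2$. Hence $m\le u^2/2$, $m\le u$, and
\begin{equation}
um'=2(u^2-m-m^2).
\label{eq:riccati}
\end{equation}

In terms of modified Bessel functions, $m(u)=uI_0(2u)/I_1(2u)-1$. Its strict convexity is a result of Simpson and Spector~\cite{SS}. We include a short proof. Differentiating \eqref{eq:riccati} twice gives
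\begin{align*}
um''&=4u-(3+4m)m',\\
um'''&=4(1-m'^2)-4(1+m)m''.
\end{align*}
We have $m''(0)=1$. Suppose that $m''$ has a first zero. At that point $m'=4u/(3+4m)$, and \eqref{eq:riccati} becomes $u^2(1+4m)=m(1+m)(3+4m)$. Therefore
\[
m'^2=\frac{16m(1+m)}{3+16m(1+m)}<1 .
\]
This forces $m'''>0$, which is impossible at a first zero of $m''$. Hence $m''>0$ everywhere. Convexity and $0\le m\le u$ give $0\le m'\le1$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:order}}

The first inequality follows from $(\KP_X)^2=2(1+\rho)/(\rho(1-\rho))$.

Strict convexity and $m(0)=0$ give $um'>m$ for $u>0$. By Lemma~\ref{lem:convex},
\[
\E\sigma^2-\FI_Y=\E\Var(X\mid Y)>\tfrac12\E[X-1]=\tfrac12\E\sigma^2 .
\]
Thus $\FI_Y<\rho/(2(1-\rho))$, which is the second inequality. The third is \eqref{eq:bounds} with $\tau=\infty$, since $\sqrt{2V_Y}/\rho=\KP_X/\sqrt\rho$. The asymptotics as $\rho\to1$, and those of $\KP_X$ as $\rho\to0$, follow.

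For the remaining limit, scale time so that $\mu=1$, and let $\rho\to0$. By Lemma~\ref{lem:convex}, $(m(y\sqrt\rho)-\rho y)/\rho$ tends to $y^2/2-y$ and is bounded in absolute value by $y^2/2+y$. The density of $Y$ is
\[
e^{-(1+\rho)y}\sum_{k\ge0}\frac{(\rho y^2)^k}{k!\,(k+1)!}\le e^{-(1-\sqrt\rho)^2y},
\]
and it tends to $e^{-y}$. By dominated convergence,
\[
\frac{\FI_Y}{\rho^2}\to\int_0^\infty\Bigl(\frac{y^2}{2}-y\Bigr)^2e^{-y}\,dy=2 .
\]
Hence $\KP_Y\sim1/\rho$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:mean}}
\label{app:mean}

\noindent\textit{Achievability:}
The scheme of Theorem~\ref{thm:causal} has $\E B_n\ge n-\lambda/n+\E M_n$, and its proof gives the required lower bound on $\E M_n$. For the Poisson scheme, the lower bound on $\E B_n$ follows from convergence in probability, since $B_n\ge0$.

\medskip
\noindent\textit{Converse:}
The variable $|U|$ has an exponential moment. Indeed, $\Pr(X=x)\le\Pr(R_x\le1)$, with $R_x$ as in Appendix~\ref{app:dual}, and this decays exponentially by Chernoff's bound. The Cauchy--Schwarz inequality then gives
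\[
\E e^{tY}\le\sum_x\Pr(X=x)^{1/2}\bigl(\E e^{2tS_1}\bigr)^{x/2}<\infty
\]
for small $t>0$.

Consider a scheme that satisfies (C2), and let $n$ be large. Apply \eqref{eq:DV} with $F=t\sum_{i\le n}|U_i|$ and small $t>0$. This shows that $\sum_{i\le n}|U_i|$ has finite mean under $H_1$. By Proposition~\ref{prop:rounds}, $n+M_n$ is a stopping time of $(\mathcal H_j)$. Wald's identity shows that the mean equals $(n+\E M_n)\E|U|$, so $\E M_n<\infty$.

The martingale terms in \eqref{eq:decomp} have increments with bounded conditional absolute means. Optional stopping therefore gives, for $\psi\in\mathcal L$,
\[
\E\sum_{j\in\mathcal M_n}A\psi(w_j)=\E_{Q_n}\sum_{i=1}^n\bar\psi(U_i).
\]
Suppose that $\Var\psi(U)>0$. Apply \eqref{eq:DV} with $F=t\sum_i\bar\psi(U_i)$ and $t=\sqrt{2\delta/(n\Var\psi(U))}$. Since $\log\E e^{t\bar\psi(U)}=(1+o(1))t^2\Var\psi(U)/2$, we obtain
\[
\E\sum_{j\in\mathcal M_n}A\psi(w_j)\le(1+o(1))\sqrt{2n\delta\Var\psi(U)} .
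\]
If $A\psi\ge1$, the left side is at least $\E B_n-n$, which proves \eqref{eq:Lambda}. If the scheme has lead time $\tau\in(0,\infty)$ and \eqref{eq:dominate} holds, the left side is at least $(\kappa-\eta)\E B_n-C$ by \eqref{eq:leadmean}. Letting $\eta\downarrow0$ proves \eqref{eq:master}, from which \eqref{eq:bounds} and \eqref{eq:blind} follow as before. \hfill$\blacksquare$

\end{document}
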